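# THE EXACT WORST-CASE CONSTANT OF A CORRECTED MINI-BATCH STOCHASTIC QUASI-NEWTON METHOD FOR STRONGLY CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jahn's mini-batch stochastic quasi-Newton method takes several secant steps on each mini-batch. Its convergence theorem assumes inequalities along the random trajectory, and without them the method can miss the solution. We add a linear correction to the subproblem, which costs one more gradient per mini-batch, and we keep the total displacement in a window $[\alpha_t,\beta_t]$ of effective step sizes. No assumption on the matrices or on the number of inner steps is then needed. Let the objective function be $\mu$-strongly convex and $L$-smooth, with gradient noise that has variance at most $\sigma^2$ at the solution and is $\delta$-Lipschitz in mean square. Suppose that $t\alpha_t\to a>0$ and $\beta_t\to\beta<2/L$, and that $r=(a\mu(2-\beta L))^{-1/2}$ and $q=\beta\delta^2/(\mu(2-\beta L))$ satisfy $r+\sqrt q<1$. With correction weights $1/(t+1)$, the mean squared error after $t$ mini-batches is at most
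$$\frac{\sigma^2}{\mu^2\,((1-r)^2-q)\,t}+o\Big(\frac1t\Big).$$
For $L>\mu$ and sufficiently wide windows, this constant is exact in the worst case over all dimensions and all displacements in the window. If $a=\infty$, $\beta=0$, and the Hessian exists at the solution, the last iterate has the Polyak-Ruppert limit covariance, although the matrices may depend on the current mini-batch and need not converge.

**Keywords.** Asymptotic efficiency; Mini-batch stochastic gradient methods; Quasi-Newton methods; Worst-case analysis.

**2020 Mathematics Subject Classification.** 90C15, 90C53, 62L20.

## 1. INTRODUCTION

A quasi-Newton method learns curvature from gradient differences. In a stochastic setting, these differences are most reliable when both gradients belong to the same mini-batch. This suggests taking several quasi-Newton steps on one mini-batch before drawing the next. The matrices are then correlated with the gradients that they multiply, and the usual convergence proofs break down.

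Jahn [1] proposed such a method with inexpensive matrices of the form "diagonal plus rank one". For convex smooth summands and a $\mu$-strongly convex sum with minimal solution $\bar x$, his main result [1, Thm. 4.2] is the estimate
$$E\|x^{t+1}-\bar x\|^2\le(1-c\mu\gamma_t)\,E\|x^t-\bar x\|^2+2md\gamma_t^2\sigma^2 \tag{1.1}$$
for small step sizes $\gamma_t$. For $\gamma_t=\rho/(\tau+t)$ it gives an error bound $\psi/(\tau+t)$ with $\psi\ge 2md\rho^2\sigma^2/(c\mu\rho-1)$ [1, Cor. 4.2]. The constants $c,d,m$ come from three hypotheses [1, (4.5)–(4.7)] on the computed iterates and matrices. The first involves the unknown point $\bar x$. Example 3.1 below shows that it cannot simply be deleted.

Our goal is to change the method slightly so that all three hypotheses become unnecessary, and then to find the best possible constant in the rate $1/t$. Theorem 4.1 is a counterpart of (1.1) without these hypotheses and without convexity of the summands. Theorem 4.2, the main result, gives the constant stated in the abstract. Theorem 5.1 shows that, for $L>\mu$ and wide windows, neither this constant nor the condition $r+\sqrt q<1$ can be improved in the dimension-free worst case.

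Many analyses of stochastic quasi-Newton methods require the matrix to be fixed before the current sample is drawn; see Wang, Ma, Goldfarb, and Liu [2]. Results with sharp constants ask for more. Leluc and Portier [3] assume that the matrices converge. An and Huo [4] obtain the limit covariance of Polyak and Juditsky [5] for averaged iterates when the matrices are chosen before the sample and stabilize at a sufficient polynomial rate. Wang, Ye, and Na [6] reach statistical efficiency with averaged gradients and averaged Hessians. In our setting, the matrices may depend on the current sample and vary arbitrarily.

The bias caused by sample-dependent scalings is known; see Orvieto, Lacoste-Julien, and Loizou [7] and Nayak et al. [8]. Huang, Li, and Huang [9] and Fang, Demmel, and Lavaei [10] prove complexity bounds for general stochastic preconditioners. These bounds describe orders of convergence rather than exact constants. Agarwal et al. [11] study repeated gradient steps on one mini-batch by means of algorithmic stability, a property that we do not require of the inner loop.

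The two parts of our correction are taken from earlier work. The gradient estimator is that of Cutkosky and Orabona [12], and the weights $1/(t+1)$ are those of ROOT-SGD by Li, Mou, Wainwright, and Jordan [13]. Linear corrections of a local subproblem are used in distributed optimization [14, 15].

ROOT-SGD is the closest predecessor. It is the special case of our method with one plain gradient step per mini-batch. For a constant step size of at most $\min\{1/(4L),\mu/(8\delta^2)\}$, [13, Thm. 1] bounds the mean squared gradient by $28\sigma^2/t+O(t^{-2})$. Under additional smoothness and moment assumptions, [13, Thm. 3] identifies the limit covariance, and the leading factor one is obtained with diminishing step sizes in [16]. These results concern scalar step sizes. Our bound covers arbitrary displacements in the window, and it allows every constant step size below $2/(L+\delta^2/\mu)$. To our knowledge, both the exact constant and the efficiency for arbitrary sample-dependent matrices are new.

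Section 2 contains the assumptions and a gap function. The algorithm is described in Section 3 and analyzed in Section 4. Section 5 constructs the worst-case examples.

## 2. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm and consider the problem
$$\min_{x\in\mathbb R^n}f(x),\qquad f:=\frac1p\sum_{k=1}^pf_k .$$
A mini-batch $B$ is a uniformly sampled subset of $\{1,\dots,p\}$ of fixed size $b$. We set $f_B:=\frac1b\sum_{k\in B}f_k$ and $\zeta_B:=\nabla f_B-\nabla f$, so that $E\zeta_B(x)=0$.

**Assumption 2.1.** The functions $f_k$ are differentiable. The function $f$ is $\mu$-strongly convex with minimal solution $\bar x$, and $\nabla f$ is $L$-Lipschitz. Moreover,
$$E\|\zeta_B(\bar x)\|^2\le\sigma^2,\qquad E\|\zeta_B(x)-\zeta_B(y)\|^2\le\delta^2\|x-y\|^2\quad\text{for all }x,y\in\mathbb R^n .$$

Every problem covered by [1, Thm. 4.2] satisfies this assumption. Indeed, if $\nabla f_k$ is $L_k$-Lipschitz, one can take $L=\frac1p\sum_kL_k$ and $\delta^2=\frac1{bp}\sum_kL_k^2$, and $\sigma^2$ is the gradient noise $\bar\sigma_b$ of [1].

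Progress will be measured by the scaled Fenchel-Young gap
$$g(x,z):=2\mu\Big(f(x)+z^{\mathsf T}x-\min_{y\in\mathbb R^n}\big(f(y)+z^{\mathsf T}y\big)\Big).$$
Unlike the distance to $\bar x$, it decreases along every direction that forms an obtuse angle with the inexact gradient $\nabla f(x)+z$.

**Lemma 2.1.** *Let Assumption 2.1 hold, and let $x,z\in\mathbb R^n$.*

*(a) We have $\frac\mu L\|\nabla f(x)+z\|^2\le g(x,z)\le\|\nabla f(x)+z\|^2$.*

*(b) There is a vector $w=w(x,z)$ with $\|w\|^2\le g(x,z)$ and*
$$g(x,z+h)\le g(x,z)+2w^{\mathsf T}h+\|h\|^2\quad\text{for all }h\in\mathbb R^n.$$

*(c) We have $\mu^2\|x-\bar x\|^2\le2\mu(f(x)-f(\bar x))\le\big(\sqrt{g(x,z)}+\|z\|\big)^2$.*

*Proof.* The function $y\mapsto f(y)+z^{\mathsf T}y$ is $\mu$-strongly convex and $L$-smooth, which gives (a). Let $u$ be its minimal point and $w:=\mu(x-u)$. Strong convexity yields $\|w\|^2\le g(x,z)$ and, for all $y$,
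$$f(y)+(z+h)^{\mathsf T}y\ge f(u)+z^{\mathsf T}u+\frac\mu2\|y-u\|^2+h^{\mathsf T}y\ge f(u)+(z+h)^{\mathsf T}u-\frac{\|h\|^2}{2\mu}.$$
This proves (b). Part (c) follows from strong convexity and from (b) with $h=-z$. □

## 3. THE ALGORITHM

We first show why a change of the original method is needed. The effect is of the kind described in [7, 8].

**Example 3.1.** Let $n=b=1$, $f_1(x)=\frac12(x-1)^2$, and $f_2(x)=\frac32(x+1)^2$, so that $\bar x=-\frac12$. Start [1, Alg. 3.1] at $0$, with two inner steps and step sizes $\gamma_t=\rho/(\tau+t)<\frac13$. The first inner step is a gradient step, and the second uses the exact curvature of the sampled function. If this function has curvature $h$ and minimal point $u$, then
$$x^{t+1}-u=(1-\gamma_t)(1-\gamma_th)(x^t-u).$$
Taking expectations gives
$$Ex^{t+1}+\tfrac13=(1-\gamma_t)(1-2\gamma_t)\big(Ex^t+\tfrac13\big)+\tfrac13\gamma_t^2 .$$
Hence $Ex^t\to-\frac13\ne\bar x$, although the hypotheses (4.6) and (4.7) of [1] hold with $d=2$ and $m=1$.

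**Definition 3.1.** Let $0<\alpha_t\le\beta_t$ be deterministic numbers. For $v\in\mathbb R^n$, the *window* at iteration $t$ is
$$\mathcal A_t(v):=\big\{s\in\mathbb R^n:\ \alpha_t\|v\|^2\le-v^{\mathsf T}s,\ \ \|s\|^2\le-\beta_t\,v^{\mathsf T}s\big\}.$$

This set is compact and convex. It contains $-Av$ for every symmetric matrix $A$ with eigenvalues in $[\alpha_t,\beta_t]$.

**Algorithm 3.1.** (corrected mini-batch stochastic quasi-Newton method)

*Input:* starting point $x^1$, mini-batch size $b$, deterministic weights $\theta_t\in(0,1]$, bounds $\alpha_t\le\beta_t$, inner step sizes $\gamma_t>0$, inner iteration numbers $j_t\ge1$.

Sample $B_1$ and set $v^1:=\nabla f_{B_1}(x^1)$. For $t=1,2,\dots$ perform the following steps.

1. Define the corrected subproblem by $\varphi_t(y):=f_{B_t}(y)+\big(v^t-\nabla f_{B_t}(x^t)\big)^{\mathsf T}y$.
2. Set $y^0:=x^t$ and $y^{j+1}:=y^j-\gamma_tH_j^{-1}\nabla\varphi_t(y^j)$ for $j=0,\dots,j_t-1$. Here $H_0:=I$, and $H_1,H_2,\dots$ are quasi-Newton matrices.
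3. Let $s^t$ be the point of $\mathcal A_t(v^t)$ nearest to $y^{j_t}-x^t$, and set $x^{t+1}:=x^t+s^t$.
4. Sample $B_{t+1}$ independently of the past and set
$$v^{t+1}:=\nabla f_{B_{t+1}}(x^{t+1})+(1-\theta_t)\big(v^t-\nabla f_{B_{t+1}}(x^t)\big). \tag{3.1}$$

**Remark 3.1.** (comments on Algorithm 3.1)

(a) With $\theta_t=1$ and without the projection in step 3, this is the method of [1].

(b) The linear term in $\varphi_t$ cancels in gradient differences. The secant formulas of [1, Remark 3.2] can therefore be used unchanged. Any other matrices are allowed as well, and the inner loop may be stopped if a denominator vanishes.

(c) The window is rotationally symmetric about the axis through $v^t$. Step 3 is thus a planar problem and costs $O(n)$ operations. Step 4 needs one additional mini-batch gradient.

For convex summands and bounded positive definite matrices, the window can be chosen so that the projection is never active.

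**Proposition 3.1.** *Let every $f_k$ be convex with an $L_{\max}$-Lipschitz gradient. Let all $H_j$ be symmetric with eigenvalues at least $1/M$, where $M\ge1$, and let $\gamma_tML_{\max}\le1$. Then $y^{j_t}-x^t\in\mathcal A_t(v^t)$ for*
$$\alpha_t:=\gamma_t\big(1-\tfrac12\gamma_tL_{\max}\big),\qquad\beta_t:=2Mj_t\gamma_t .$$

*Proof.* For $\Delta_j:=y^{j+1}-y^j$ we have $\|\Delta_j\|^2\le-\gamma_tM\,\nabla\varphi_t(y^j)^{\mathsf T}\Delta_j$. Therefore
$$\varphi_t(y^j)-\varphi_t(y^{j+1})\ge-\nabla\varphi_t(y^j)^{\mathsf T}\Delta_j-\frac{L_{\max}}2\|\Delta_j\|^2\ge\frac{\|\Delta_j\|^2}{2\gamma_tM}.$$
Since $\nabla\varphi_t(y^0)=v^t$, the middle expression equals $\alpha_t\|v^t\|^2$ for $j=0$. So the total decrease $\varphi_t(y^0)-\varphi_t(y^{j_t})$ is at least $\alpha_t\|v^t\|^2$. By the Cauchy-Schwarz inequality, it is also at least $\|y^{j_t}-x^t\|^2/\beta_t$. By convexity, it is at most $-(v^t)^{\mathsf T}(y^{j_t}-x^t)$. □

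For the matrices of [1] with a nonnegative quasi-Newton parameter, the eigenvalue condition is enforced by replacing each diagonal number $\lambda_k$ with $\max\{\lambda_k,1/M\}$.

## 4. CONVERGENCE RESULTS

The analysis does not use the way in which $s^t$ is computed. Let $(\mathcal F_t)$ be a filtration such that $B_t$ is $\mathcal F_t$-measurable and $B_{t+1}$ is independent of $\mathcal F_t$, and let $E_t:=E(\,\cdot\mid\mathcal F_t)$. We call $(x^t)$ an *admissible process* if $x^1$ is deterministic, $v^1=\nabla f_{B_1}(x^1)$, the recursion (3.1) holds, and $s^t=x^{t+1}-x^t$ is an $\mathcal F_t$-measurable element of $\mathcal A_t(v^t)$. Algorithm 3.1 generates such a process for every choice of the matrices, of $\gamma_t$, and of $j_t$.

### 4.1. A One-Step Estimate.

We use the abbreviations
$$z^t:=v^t-\nabla f(x^t),\qquad g_t:=g(x^t,z^t),\qquad d_t:=-(v^t)^{\mathsf T}s^t .$$
Definition 3.1 and Lemma 2.1(a) give
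$$d_t\ge\alpha_tg_t,\qquad\|s^t\|^2\le\beta_td_t . \tag{4.1}$$
With $\zeta:=\zeta_{B_{t+1}}$, the recursion (3.1) becomes
$$z^{t+1}=(1-\theta_t)z^t+\nu^t,\qquad\nu^t:=\zeta(x^{t+1})-(1-\theta_t)\zeta(x^t).$$
Both $x^t$ and $x^{t+1}$ are $\mathcal F_t$-measurable, so $E_t\nu^t=0$.

**Lemma 4.1.** *Under Assumption 2.1, every admissible process satisfies*
$$E_t\|z^{t+1}\|^2=(1-\theta_t)^2\|z^t\|^2+E_t\|\nu^t\|^2, \tag{4.2}$$
$$E_t\|\nu^t\|^2\le3\theta_t^2\sigma^2+3\theta_t^2\delta^2\|x^t-\bar x\|^2+3\delta^2\beta_td_t . \tag{4.3}$$
*If $\beta_tL\le2$, then also*
$$E_tg_{t+1}\le\big(\sqrt{g_t}+\theta_t\|z^t\|\big)^2-\mu(2-\beta_tL)d_t+E_t\|\nu^t\|^2 . \tag{4.4}$$

*Proof.* Equation (4.2) follows from $E_t\nu^t=0$. Inequality (4.3) follows from (4.1) and the decomposition
$$\nu^t=\theta_t\zeta(\bar x)+\theta_t\big(\zeta(x^t)-\zeta(\bar x)\big)+\big(\zeta(x^{t+1})-\zeta(x^t)\big).$$
By $L$-smoothness and (4.1),
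$$g(x^{t+1},z^t)\le g_t-2\mu d_t+\mu L\|s^t\|^2\le g_t-\mu(2-\beta_tL)d_t\le g_t .$$
Apply Lemma 2.1(b) at $(x^{t+1},z^t)$ with $h=-\theta_tz^t+\nu^t$. The vector $w$ is $\mathcal F_t$-measurable and satisfies $\|w\|\le\sqrt{g_t}$. Taking $E_t$ gives (4.4). □

The following theorem replaces (1.1).

**Theorem 4.1.** *Let Assumption 2.1 hold, and let*
$$\frac{8\theta_t}\mu\le\alpha_t\le\beta_t\le\frac1{L+12\delta^2/\mu}.$$
*For every admissible process, $\Phi_t:=g_t+3\|z^t\|^2$ satisfies $\mu^2\|x^t-\bar x\|^2\le\frac43\Phi_t$ and*
$$E\Phi_{t+1}\le\big(1-\tfrac32\theta_t\big)E\Phi_t+12\theta_t^2\sigma^2 . \tag{4.5}$$

*Proof.* The first assertion follows from Lemma 2.1(c) and the Cauchy-Schwarz inequality. Write $\theta=\theta_t$. We combine Lemma 4.1 with the first assertion and with $(\sqrt{g_t}+\theta\|z^t\|)^2\le(1+\theta)(g_t+\theta\|z^t\|^2)$. This gives
$$\begin{aligned}E_t\Phi_{t+1}\le{}&(1+\theta)g_t+(3-5\theta+4\theta^2)\|z^t\|^2-\mu\Big(2-\beta_t\Big(L+\frac{12\delta^2}\mu\Big)\Big)d_t\\&+\frac{16\theta^2\delta^2}{\mu^2}\Phi_t+12\theta^2\sigma^2 .\end{aligned}$$
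The term with $d_t$ is at most $-\mu d_t\le-8\theta g_t$. Hence
$$E_t\Phi_{t+1}\le\Big(1-\frac53\theta+\frac43\theta^2\Big(1+\frac{12\delta^2}{\mu^2}\Big)\Big)\Phi_t+12\theta^2\sigma^2 .$$
Since $\theta(1+12\delta^2/\mu^2)\le\frac18\beta_t(\mu+12\delta^2/\mu)\le\frac18$, we obtain (4.5). □

**Remark 4.1.** For $\sigma=0$ and constant parameters, (4.5) gives linear convergence. If the hypothesis of Theorem 4.1 holds for all $t$ with $\theta_t=1/(\tau+t)$, the induction used in [17, Thm. 4.7] and [1, Cor. 4.2] gives
$$E\Phi_t\le\frac{\max\{24\sigma^2,\ \tau E\Phi_1\}}{\tau+t-1}\quad\text{for all }t\ge1 .$$

### 4.2. The Asymptotic Constant.

From now on let $\theta_t=1/(t+1)$. For $a\in(0,\infty]$ and $\beta\in[0,2/L)$ we define
$$r:=\frac1{\sqrt{a\mu(2-\beta L)}},\qquad q:=\frac{\beta\delta^2}{\mu(2-\beta L)},\qquad\Gamma:=\begin{cases}\dfrac1{(1-r)^2-q}&\text{if }r+\sqrt q<1,\\[2mm]\infty&\text{otherwise.}\end{cases} \tag{4.6}$$

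**Theorem 4.2.** *Let Assumption 2.1 hold and $\theta_t=1/(t+1)$. Suppose that $a:=\liminf t\alpha_t>0$, $\beta:=\limsup\beta_t<2/L$, and $r+\sqrt q<1$. Then for all $\varepsilon,R>0$ there is a $t_0$ such that every admissible process with $\|x^1-\bar x\|\le R$ satisfies*
$$E\|x^t-\bar x\|^2\le\frac2\mu E\big(f(x^t)-f(\bar x)\big)\le\frac{\Gamma\sigma^2+\varepsilon}{\mu^2\,t}\quad\text{for all }t\ge t_0 .$$
*The index $t_0$ depends only on $\varepsilon,R,\mu,L,\sigma,\delta$ and the sequences $(\alpha_t)$, $(\beta_t)$.*

*Proof.* Since $\Gamma$ is continuous in $(r,q)$, we may replace $r$ and $q$ by slightly larger positive numbers with $r+\sqrt q<1$, and $\Gamma$ by the corresponding value. Then there is an $\eta>0$ such that, for all large $t$,
$$\beta_tL<2,\qquad\mu(2-\beta_tL)\alpha_t\ge\frac1{r^2t},\qquad(1+\eta)\delta^2\beta_t\le q\mu(2-\beta_tL). \tag{4.7}$$
We only consider such $t$. The letter $C$ denotes positive constants that depend only on $\mu,L,\sigma,\delta,r,q,\eta$. Put
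$$W_t:=t^2Eg_t,\qquad V_t:=t^2E\|z^t\|^2,\qquad F_t:=\big(\sqrt{W_t}+\sqrt{V_t}\big)^2,$$
and $D_t:=(t+1)^2\mu(2-\beta_tL)Ed_t$. Lemma 2.1(c), (4.1), and (4.7) give
$$t^2\mu^2E\|x^t-\bar x\|^2\le2\mu t^2E\big(f(x^t)-f(\bar x)\big)\le F_t,\qquad D_t\ge\frac{W_t}{r^2t}. \tag{4.8}$$
It remains to estimate $F_t/t$.

*Step 1: The noise.* By (4.2) we have $V_{t+1}-V_t=E\|(t+1)\nu^t\|^2$. Write $(t+1)\nu^t=\zeta(\bar x)+\Delta^t$, where
$$\begin{aligned}\Delta^t&=(t+1)\big(\zeta(x^{t+1})-\zeta(\bar x)\big)-t\big(\zeta(x^t)-\zeta(\bar x)\big)\\&=(t+1)\big(\zeta(x^{t+1})-\zeta(x^t)\big)+\big(\zeta(x^t)-\zeta(\bar x)\big).\end{aligned}$$
For fixed $x$ let $\Psi(x):=E\big[\zeta_B(\bar x)^{\mathsf T}(\zeta_B(x)-\zeta_B(\bar x))\big]$, and set $c_t:=2tE\Psi(x^t)$. The first expression for $\Delta^t$ shows that the mixed term telescopes. Together with $|\Psi(x)|\le\sigma\delta\|x-\bar x\|$, we get
$$2E\big[\zeta(\bar x)^{\mathsf T}\Delta^t\big]=c_{t+1}-c_t,\qquad|c_t|\le\frac{2\sigma\delta}\mu\sqrt{F_t}. \tag{4.9}$$
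The second expression and Young's inequality give
$$E\|\Delta^t\|^2\le(1+\eta)\delta^2(t+1)^2E\|s^t\|^2+\Big(1+\frac1\eta\Big)\delta^2E\|x^t-\bar x\|^2\le qD_t+\frac{CF_t}{t^2},$$
where we used (4.1), (4.7), and (4.8). Consequently,
$$V_{t+1}-V_t\le qD_t+\sigma^2+c_{t+1}-c_t+\frac{CF_t}{t^2}. \tag{4.10}$$

*Step 2: A system of two inequalities.* Multiplying (4.4) by $(t+1)^2$ and using the Cauchy-Schwarz inequality, we obtain
$$W_{t+1}-W_t\le\frac{K_t}t-D_t+(V_{t+1}-V_t)+\frac{F_t}{t^2},\qquad K_t:=2W_t+2\sqrt{W_tV_t}.$$
Let $U_t:=(1-q)V_t+qW_t$, and let $e_t:=\sigma^2+c_{t+1}-c_t+CF_t/t^2$ with a sufficiently large $C$. With (4.10) it follows that
$$W_{t+1}-W_t\le\frac{K_t}t-(1-q)D_t+e_t,\qquad U_{t+1}-U_t\le\frac{qK_t}t+e_t . \tag{4.11}$$
The weights in $U_t$ are chosen so that $D_t$ cancels in the second inequality.

Let $\chi:=r/(1-r)$. For $X=(W,U)^{\mathsf T}$ define the linear form
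$$\Lambda(X):=\frac W\chi+\frac{U-qW}{1-q}.$$
Both of its coefficients are positive because $q<1-r$. For $X_t:=(W_t,U_t)^{\mathsf T}$ we have $\Lambda(X_t)=W_t/\chi+V_t$. Thus $2\sqrt{W_tV_t}\le W_t/\chi+\chi V_t$ implies
$$F_t\le\frac{\Lambda(X_t)}{1-r},\qquad K_t\le\frac{W_t}r+\chi\Lambda(X_t). \tag{4.12}$$
Define the $(2,2)$ matrix $Q$ by
$$QX:=\begin{pmatrix}W/r+\chi\Lambda(X)-(1-q)W/r^2\\ q\,\big(W/r+\chi\Lambda(X)\big)\end{pmatrix}.$$
Its off-diagonal entries are positive. With $\iota:=(1,1)^{\mathsf T}$, the inequalities (4.8), (4.11), and (4.12) give, componentwise,
$$X_{t+1}\le X_t+\tfrac1tQX_t+e_t\iota . \tag{4.13}$$

Now consider the positive vector
$$X^*:=\Gamma\,\big(r^2,\ (1-q)(1-r)^2+qr^2\big)^{\mathsf T}.$$
We have $\Lambda(X^*)=(1-r)\Gamma$ and hence $QX^*=\Gamma\,(2r-1+q,\ 2qr)^{\mathsf T}$. Both components of $X^*-QX^*$ equal $\Gamma((1-r)^2-q)=1$, so that
$$QX^*=X^*-\iota . \tag{4.14}$$

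*Step 3: Comparison.* Let $m_t$ be the least nonnegative number with $X_t-c_t\iota\le t\,m_tX^*$. By (4.12) and (4.9),
$$F_t\le\Gamma t\,m_t+C\sqrt{F_t}. \tag{4.15}$$
Therefore $F_t\le C(1+tm_t)$ and $|c_t|/t+F_t/t^2\le C(1+m_t)/\sqrt t$. For large $t$ the matrix $I+Q/t$ has nonnegative entries. Then (4.13) and (4.14) yield
$$\begin{aligned}X_{t+1}-c_{t+1}\iota&\le\Big(I+\frac Qt\Big)(X_t-c_t\iota)+\Big(\sigma^2+\frac{C(1+m_t)}{\sqrt t}\Big)\iota\\&\le(t+1)m_tX^*+\Big(\sigma^2-m_t+\frac{C(1+m_t)}{\sqrt t}\Big)\iota .\end{aligned}$$

Fix $\varepsilon'>0$. From some index $t_1$ on, the last bracket is always at most $\sigma^2+1$, and it is at most $-\varepsilon'/2$ whenever $m_t\ge\sigma^2+\varepsilon'$. After increasing $t_1$, we thus have $m_{t+1}\le m_t+\varepsilon'$ for all $t\ge t_1$, and
$$m_{t+1}\le\max\Big\{0,\ m_t-\frac{\varepsilon'}{Ct}\Big\}\quad\text{if }m_t\ge\sigma^2+\varepsilon'.$$
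Since the harmonic series diverges, $m_t$ falls below $\sigma^2+\varepsilon'$ by an index that is bounded in terms of $C$, $\varepsilon'$, $t_1$, and $m_{t_1}$. Afterwards it never exceeds $\sigma^2+2\varepsilon'$.

It remains to bound $m_{t_1}$ uniformly. We have $\|s^t\|\le\beta_t\|v^t\|$ and $\|v^t\|\le L\|x^t-\bar x\|+\|z^t\|$ for every $t\ge1$. Induction with (4.2) and (4.3) bounds $E\|x^{t_1}-\bar x\|^2$ and $E\|z^{t_1}\|^2$, and hence $m_{t_1}$, in terms of the quantities listed in the theorem. The assertion now follows from (4.15) and (4.8). □

The factor $\Gamma$ equals one if $a=\infty$ and $\beta=0$. In this case the leading term of the error does not depend on the matrices at all.

**Corollary 4.1.** *Let Assumption 2.1 hold, and let $\theta_t=1/(t+1)$, $t\alpha_t\to\infty$, and $\beta_t\to0$. Then every admissible process satisfies*
$$E\Big\|\nabla f(x^t)+\frac1t\sum_{i=1}^t\nabla f_{B_i}(\bar x)\Big\|^2=o\Big(\frac1t\Big). \tag{4.16}$$
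*If, in addition, $\nabla f$ is differentiable at $\bar x$ with derivative $H$, and $\Sigma$ is the covariance matrix of $\nabla f_B(\bar x)$, then*
$$\sqrt t\,(x^t-\bar x)\xrightarrow{\ d\ }\mathcal N(0,H^{-1}\Sigma H^{-1}),\qquad t\,E\|x^t-\bar x\|^2\to\operatorname{tr}(H^{-1}\Sigma H^{-1}).$$

*Proof.* We may take $\sigma^2=E\|\zeta_B(\bar x)\|^2$. The previous proof gives $c_t=O(\sqrt t)$ and $\limsup X_t/t\le\sigma^2X^*$ for arbitrarily small $r,q>0$. Hence $W_t=o(t)$ and $\limsup V_t/t\le\sigma^2$.

Let $S_t:=\sum_{i\le t}\zeta_{B_i}(\bar x)$. The martingales $S_t$ and $tz^t-S_t$ have the increments $\zeta(\bar x)$ and $\Delta^t$. By (4.9) and induction, $2E[S_t^{\mathsf T}(tz^t-S_t)]=c_t$. Thus
$$0\le E\|tz^t-S_t\|^2=V_t-t\sigma^2-c_t\le o(t).$$
Lemma 2.1(a) gives $E\|tv^t\|^2\le(L/\mu)W_t=o(t)$. Since $\nabla f(x^t)=v^t-z^t$, we obtain (4.16).

The sequence $\sqrt t(x^t-\bar x)$ is bounded in mean square, and $\nabla f(x)=H(x-\bar x)+o(\|x-\bar x\|)$. So the limit law follows from (4.16) and the central limit theorem for $S_t$. Finally, $\|S_t\|^2/t$ is uniformly integrable. By (4.16), so is $t\|\nabla f(x^t)\|^2\ge\mu^2t\|x^t-\bar x\|^2$, and the second moments converge. □

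The matrix $H^{-1}\Sigma H^{-1}$ is the efficiency benchmark for stochastic optimization from independent samples [5, 18]. The choice $\alpha_t=t^{-3/4}$, $\beta_t=t^{-1/4}$ attains it without knowledge of $\mu$, $L$, $\sigma$, or $\delta$.

For the step size rule of [1, Cor. 4.2] we obtain the following result.

**Corollary 4.2.** *Let Assumption 2.1 hold, and let the assumptions of Proposition 3.1 hold for all $t$ with a fixed $M$. Run Algorithm 3.1 without the projection, with $\theta_t=1/(t+1)$, $\gamma_t=\rho/(\tau+t)$, $2\mu\rho>1$, and deterministic $j_t=o(t)$. Then*
$$\limsup_{t\to\infty}\ t\,E\|x^t-\bar x\|^2\le\frac{\sigma^2}{\mu^2}\Big(1-\frac1{\sqrt{2\mu\rho}}\Big)^{-2}.$$

*Proof.* By Proposition 3.1, the process is admissible with $a=\rho$ and $\beta=0$. Apply Theorem 4.2. □

This bound depends neither on $M$ nor on the number of inner steps. It decreases to $\sigma^2/\mu^2$ as $\rho\to\infty$, whereas the constant $\psi$ of [1] grows at least linearly in $\rho$.

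## 5. WORST-CASE EXAMPLES

Fix $\mu,L,\sigma,\delta,b$ and the windows, and let $\theta_t=1/(t+1)$. Let $\mathcal E_N(R)$ be the supremum of $E\|x^N-\bar x\|^2$ over all $n$ and $p$, all problems satisfying Assumption 2.1, and all admissible processes with $\|x^1-\bar x\|\le R$.

**Theorem 5.1.** *Let $L>\mu$ and $\sigma>0$. Let $\alpha_t<\beta_t$ for all $t$, $t\alpha_t\to a\in(0,\infty]$, and $\beta_t\to\beta<2/L$. Assume that the windows are wide in the sense that*
$$t^\vartheta\alpha_t\to0\quad\text{and}\quad t^\vartheta\beta_t\to\infty\quad\text{for some }\vartheta\in(0,1). \tag{5.1}$$
*Then, with $\Gamma\in[1,\infty]$ from (4.6),*
$$\sup_{R>0}\ \liminf_{N\to\infty}N\mathcal E_N(R)=\sup_{R>0}\ \limsup_{N\to\infty}N\mathcal E_N(R)=\frac{\Gamma\sigma^2}{\mu^2}.$$
*This remains true if only convex quadratic summands are allowed.*

Condition (5.1) holds automatically if $a<\infty$ and $\beta>0$. The process constructed below combines two effects. It overshoots the accumulated noise in directions of curvature $\mu$, which accounts for $r$. It also oscillates in a direction of curvature $L$ and thereby creates additional noise, which accounts for $q$.

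*Proof.* The upper bound is Theorem 4.2.

*Step 1: Parameters.* For $\lambda\in(0,1)$, let $r',q',\Gamma'$ be the numbers (4.6) that belong to $a':=a/\lambda$ and $\beta':=\lambda\beta$. By continuity, the supremum of the finite values of $\Gamma'$ is $\Gamma$, also when $\Gamma=\infty$. So we fix $\lambda$ with $\Gamma'<\infty$ and set
$$F:=\Gamma'\sigma^2,\qquad G:=\frac F{\mu(2-\beta'L)},\qquad h:=\tfrac12\sqrt{\beta'G}.$$
These numbers satisfy
$$\sigma^2+4\delta^2h^2=(1-r')^2F,\qquad\frac F{2\mu}+2Lh^2=G,\qquad r'^2F=\frac G{a'}. \tag{5.2}$$
It suffices to find an $R$ with $\liminf N\mathcal E_N(R)\ge F/\mu^2$.

*Step 2: The problem.* Let $x=(x_0,x_1,\dots,x_{2m},x_*)$, and let $\mathbf e_k$ denote the unit vectors. For $k\in\{1,\dots,m\}$ and $\xi\in\{-1,1\}$ consider the convex quadratic function
$$f_{k,\xi}(x):=\frac1{2L}\big(Lx_0+\xi\sqrt b\,\delta x_k\big)^2+\xi\sqrt b\,\sigma x_{m+k}+\frac\mu2\big(\|x\|^2-x_0^2\big).$$
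The mean of these $2m$ functions has the minimal solution $0$. Its Hessian has the eigenvalues $L$, $\mu+b\delta^2/(Lm)$, and $\mu$.

For one uniformly chosen summand, the gradient at $0$ has variance $b\sigma^2$. The difference of its gradients at $x$ and $y$ has variance at most
$$b\delta^2(x_0-y_0)^2+\frac{b\delta^2}m\Big(1+\frac{b\delta^2}{L^2}\Big)\sum_{k=1}^m(x_k-y_k)^2 .$$
Averaging over a mini-batch divides variances by at least $b$. Hence Assumption 2.1 holds for large $m$.

For fixed $N$, the $bN$ indices $k$ occurring in $B_1,\dots,B_N$ are distinct with probability tending to one as $m\to\infty$. We describe the process as long as no index has been repeated; after a repetition we take $s^t=-\alpha_tv^t$. The vectors
$$u_t:=\frac1{\sqrt b}\sum_{(k,\xi)\in B_t}\xi\,\mathbf e_k,\qquad u'_t:=\frac1{\sqrt b}\sum_{(k,\xi)\in B_t}\xi\,\mathbf e_{m+k}\qquad(t=1,2,\dots)$$
are then orthonormal. If $x_k=0$ for all indices $k$ occurring in $B_t$, then
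$$\nabla f_{B_t}(x)=Hx+\delta x_0u_t+\sigma u'_t,\qquad H:=\operatorname{diag}(L,\mu,\dots,\mu). \tag{5.3}$$

*Step 3: The process.* Put $\kappa_t:=t^{-\vartheta}$ and $Z_t:=t(v^t-Hx^t)/(1-r')$. Choose $\gamma_t\in(\alpha_t,\beta_t)$ with $\mu\gamma_t\ne1$. The first coordinate, the middle block, and the last coordinate of $x^t$ are defined by
$$x_0^t:=\frac{(-1)^th}t,\qquad(x_1^t,\dots,x_{2m}^t):=\frac{Y_t}{\mu t},\qquad x_*^{t+1}:=(1-\mu\gamma_t)x_*^t,$$
where $Y_1:=0$, $Y_{t+1}:=Y_t-\kappa_tP_t$, and $P_t:=Y_t+Z_t$. The value $x_*^1$ is chosen in Step 4.

By induction, $Z_t$ and $Y_{t+1}$ lie in the span of $u_1,u_1',\dots,u_t,u_t'$, and we regard them as vectors of the middle block. So (5.3) applies to both gradients in (3.1), and
$$(1-r')(Z_{t+1}-Z_t)=2(-1)^{t+1}\delta h\,u_{t+1}+\sigma u'_{t+1}.$$
By (5.2), the increment $Z_{t+1}-Z_t$ has squared norm $F$. It is orthogonal to $Z_t$ and $P_t$. Since $P_{t+1}=(1-\kappa_t)P_t+(Z_{t+1}-Z_t)$, we get
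$$\begin{aligned}\|Z_{t+1}\|^2&=\|Z_t\|^2+F,\\ P_{t+1}^{\mathsf T}Z_{t+1}&=(1-\kappa_t)P_t^{\mathsf T}Z_t+F,\\ \|P_{t+1}\|^2&=(1-\kappa_t)^2\|P_t\|^2+F .\end{aligned}$$
These three sequences start at $(\sigma^2+\delta^2h^2)/(1-r')^2$. They are therefore deterministic and independent of $m$ and $N$.

If $A_{t+1}=(1-\kappa_t)^jA_t+F$ with $j\in\{1,2\}$, then
$$\kappa_{t+1}A_{t+1}=\big(1-(j+o(1))\kappa_t\big)\kappa_tA_t+(F+o(1))\kappa_t .$$
As $\sum\kappa_t=\infty$, this implies $\kappa_tA_t\to F/j$ (compare Chung [19]). Hence
$$\frac{\|Z_t\|^2}t\to F,\qquad\kappa_tP_t^{\mathsf T}Z_t\to F,\qquad\kappa_t\|P_t\|^2\to\frac F2 . \tag{5.4}$$

*Step 4: Admissibility.* The middle block of $tv^t$ is $P_t-r'Z_t$. The middle block of $-\mu(t+1)s^t$ is $(\kappa_t+1/t)P_t-Z_t/t$. By (5.4) and $t\kappa_t\to\infty$, the scalar product of these two vectors tends to $F/2-r'F+r'F=F/2$. In the first coordinate we have $v_0^t=Lx_0^t$, so that $-t^2v_0^ts_0^t\to2Lh^2$ and $t^2(s_0^t)^2\le4h^2$.

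Let $\tilde v^t$ and $\tilde s^t$ denote $v^t$ and $s^t$ without the last coordinate. With (5.2) and (5.4) we obtain
$$-t^2(\tilde v^t)^{\mathsf T}\tilde s^t\to G,\qquad t^2\|\tilde v^t\|^2=\frac{G}{a'}\,t+O(t^{\vartheta}),\qquad t^2\|\tilde s^t\|^2\le\beta'G+O(t^{-\vartheta}).$$
Here $G/a'=0$ if $a=\infty$, and $\beta'=0$ if $\beta=0$. In all cases, (5.1) gives
$$\limsup_{t\to\infty}\ t^2\alpha_t\|\tilde v^t\|^2\le\lambda G<G,\qquad\limsup_{t\to\infty}\ \frac{t^2\|\tilde s^t\|^2}{\beta_t}\le\lambda G<G .$$
Thus $(\tilde v^t,\tilde s^t)$ satisfies both inequalities of Definition 3.1 for all $t$ beyond some index $t_1$ that does not depend on $m$ or $N$.

In the last coordinate we have $v_*^t=\mu x_*^t$ and $s_*^t=-\gamma_tv_*^t$. This adds the slack $(\gamma_t-\alpha_t)(v_*^t)^2$ to the first inequality and $\gamma_t(\beta_t-\gamma_t)(v_*^t)^2$ to the second. Both are positive multiples of $(x_*^1)^2$. A sufficiently large $x_*^1$, independent of $m$ and $N$, therefore makes the finitely many steps up to $t_1$ admissible as well. We set $R:=\|x^1\|=(h^2+(x_*^1)^2)^{1/2}$.

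*Step 5: The error.* If no index is repeated in $B_1,\dots,B_N$, then $\|x^N\|\ge\|P_N-Z_N\|/(\mu N)$. Letting $m\to\infty$ for fixed $N$, and then using (5.4), we conclude
$$N\mathcal E_N(R)\ge\frac{\|P_N-Z_N\|^2}{\mu^2N}\longrightarrow\frac F{\mu^2}.\qquad\square$$

## CONCLUSION

A linear correction and a window for the displacement remove the trajectory hypotheses from the convergence theory of the mini-batch quasi-Newton method for smooth, strongly convex problems. For $L>\mu$ and wide windows, the worst-case asymptotic price of arbitrary matrices is exactly the factor $\Gamma$ in (4.6). This factor equals one if $t\alpha_t\to\infty$ and $\beta_t\to0$.

The results have three limitations. They concern the corrected method, and Example 3.1 shows that they fail for the original one. The worst case in Theorem 5.1 ranges over all admissible processes, in a dimension that grows with $N$, so a particular secant rule may perform better. Finally, the bounds are independent of $p$ and are not meant to compete with the linear rates available from repeated passes through the whole dataset. We have not carried out numerical tests, and we do not quantify how much good quasi-Newton matrices shorten the initial phase.

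## REFERENCES

[1] J. Jahn, A new mini-batch stochastic quasi-Newton method for deep learning, J. Appl. Numer. Optim. 8 (2026), 157–179.

[2] X. Wang, S. Ma, D. Goldfarb, and W. Liu, Stochastic quasi-Newton methods for nonconvex stochastic optimization, SIAM J. Optim. 27 (2017), 927–956.

[3] R. Leluc and F. Portier, Asymptotic analysis of conditioned stochastic gradient descent, Trans. Mach. Learn. Res. (2023).

[4] S. An and X. Huo, When does dynamic preconditioning preserve the Polyak-Ruppert CLT? A stabilization threshold, arXiv:2604.23498 (2026).

[5] B.T. Polyak and A.B. Juditsky, Acceleration of stochastic approximation by averaging, SIAM J. Control Optim. 30 (1992), 838–855.

[6] H. Wang, J. Ye, and S. Na, A free lunch: Gradient averaging achieves optimal statistical efficiency in Newton sketch, arXiv:2611.23671 (2026).

[7] A. Orvieto, S. Lacoste-Julien, and N. Loizou, Dynamics of SGD with stochastic Polyak stepsizes: Truly adaptive variants and convergence to exact solution, In: Advances in Neural Information Processing Systems 35, 2022.

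[8] N. Nayak et al., Correcting stochastic update bias in preconditioned language model optimizers, arXiv:2605.20756 (2026).

[9] F. Huang, J. Li, and H. Huang, SUPER-ADAM: Faster and universal framework of adaptive gradients, In: Advances in Neural Information Processing Systems 34, 2021.

[10] Y. Fang, J. Demmel, and J. Lavaei, Why is normalization preferred? A worst-case complexity theory for stochastically preconditioned SGD under heavy-tailed noise, arXiv:2602.13413 (2026).

[11] N. Agarwal, R. Anil, T. Koren, K. Talwar, and C. Zhang, Stochastic optimization with laggard data pipelines, arXiv:2010.13639 (2020).

[12] A. Cutkosky and F. Orabona, Momentum-based variance reduction in non-convex SGD, In: Advances in Neural Information Processing Systems 32, 2019.

[13] C.J. Li, W. Mou, M.J. Wainwright, and M.I. Jordan, ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm, arXiv:2008.12690 (version of August 2020).

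[14] O. Shamir, N. Srebro, and T. Zhang, Communication-efficient distributed optimization using an approximate Newton-type method, In: Proceedings of the 31st International Conference on Machine Learning, 2014.

[15] S.P. Karimireddy et al., Mime: Mimicking centralized stochastic algorithms in federated learning, arXiv:2008.03606 (2020).

[16] C.J. Li, Enhancing stochastic optimization for statistical efficiency using ROOT-SGD with diminishing stepsize, arXiv:2407.10955 (2024).

[17] L. Bottou, F.E. Curtis, and J. Nocedal, Optimization methods for large-scale machine learning, SIAM Rev. 60 (2018), 223–311.

[18] J.C. Duchi and F. Ruan, Asymptotic optimality in stochastic optimization, Ann. Statist. 49 (2021), 21–48.

[19] K.L. Chung, On a stochastic approximation method, Ann. Math. Statist. 25 (1954), 463–483.
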